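# Gaussian Process Bandit Optimization with Control Variates Can Have Linear Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimization of an expensive objective can often draw on a cheap, correlated prediction. Chen and Tong (2026) combine the two through a control-variates estimator in their algorithm PA-GP-UCB, and state a regret bound that improves on GP-UCB by a constant factor. We show that this bound is false. We construct a single kernel on which PA-GP-UCB, given accurate offline data, has linear regret with probability at least 0.99. This holds for every correlation $0<|\rho|<1$, all positive noise levels, and every nondecreasing exploration schedule that starts above a constant. The prior is correctly specified, and GP-UCB, which ignores the predictions, has polylogarithmic regret on it. A one-dimensional variant meets every hypothesis of the stated theorem and has regret at least $T-o(T)$ where that theorem promises $\tilde O(\sqrt T)$. We also show how to recover the guarantee, either by using the full posterior or by widening the confidence bounds according to the information in the offline data.

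## 1. Introduction

In many design problems, a reliable measurement is costly while a machine learning prediction is nearly free. Gaussian process (GP) bandits are a natural setting in which to ask how much such predictions help. The benchmark is Vanilla GP-UCB (Srinivas et al., 2010), whose regret is $O(\sqrt{T\beta_T\gamma_T})$ for exploration schedule $\beta_t$ and information gain $\gamma_T$.

Chen and Tong (2026) model the objective and the prediction as GPs with correlation $\rho$. Their algorithm, PA-GP-UCB, fits a posterior to the online data alone and then corrects it, point by point, using offline predictions. They state that this keeps the GP-UCB rate and lowers its constant. They ask whether their offline requirements can be weakened.

We find that the guarantee fails even with unlimited offline data. The algorithm chooses its queries using the offline data, so the query locations carry information that the online posterior ignores. The pointwise correction removes the resulting selection bias at an isolated arm. It does not remove the bias that a point inherits from other, correlated points. Our contributions are as follows:

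- We construct one kernel on which PA-GP-UCB has linear regret however much its exploration is increased, while Vanilla GP-UCB has polylogarithmic regret.
- We give counterexamples on $[0,1]$ that satisfy all of Chen and Tong's hypotheses. Their bound holds for all kernels exactly when the prediction is uncorrelated or noiseless.
- We give two repairs. One attains their bound with an offline budget independent of $T$. The other keeps their estimator and pays for the information in the offline data.

Related work is discussed in Appendix A.

## 2. Problem Statement and Preliminaries

We use the model of Chen and Tong and write $g$ for their $f^{\mathrm{ML}}$. The domain $\mathcal X\subseteq[0,r]^d$ is compact and convex. Observations of $f$ and $g$ carry independent Gaussian noises with variances $\eta^2>0$ and $\eta_{\mathrm{ML}}^2$.

Offline, $g$ is observed at finitely many prescribed points. An *$(\varepsilon,N)$-grid* takes $N$ observations at each point of an $\varepsilon$-net. In online round $t$, both functions are observed at a chosen point $x_t$.

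**Objective.** The cumulative regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$.

**Gaussian Process Model.** The prior is

$$(f,g)\sim\mathcal{GP}(0,K\otimes B),\qquad B=\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix},\qquad |\rho|<1,\quad K(x,x)\le1 .$$

**Assumption 2.1.** There are $a,b>0$ with $\mathbb P(\sup_x|\partial f/\partial x_j|>y)\le ae^{-(y/b)^2}$ for all $j$ and $y>0$.

**Notations.** Put $s=\sqrt{1-\rho^2}$ and $\gamma_T=\max_{A\in\mathcal X^T}\frac12\log\det(I+\eta^{-2}K_A)$. A *nominal* posterior is one computed by Gaussian conditioning with the query locations treated as constants.

Let $(\hat f_t,\hat g_t)(x)$ and $S_t(x)$ be the nominal mean and covariance of $(f,g)(x)$ given only the online data before round $t$. Define

$$c_t=S_{t,12}/S_{t,22},\qquad (\sigma_t^\circ)^2=S_{t,11}-c_tS_{t,12},$$

with $c_t=0$ where $S_{t,22}=0$. Let $\mu_t^{\mathrm{ML,all}},\sigma_t^{\mathrm{ML,all}}$ be the posterior mean and standard deviation of $g$ given all data before round $t$. Let $\mu^{\mathrm{off}},\sigma^{\mathrm{off}}$ be those given only the offline data. PA-GP-UCB queries a maximizer of the index $\varphi_t=\mu_t^{\mathrm{PA}}+\sqrt{\beta_t}\,\sigma_t^{\mathrm{PA}}$, where

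$$\mu_t^{\mathrm{PA}}=\hat f_t+c_t(\mu_t^{\mathrm{ML,all}}-\hat g_t),\qquad (\sigma_t^{\mathrm{PA}})^2=(\sigma_t^\circ)^2+c_t^2(\sigma_t^{\mathrm{ML,all}})^2 .$$

**The Stated Guarantee.** Chen and Tong use the schedule

$$\beta_t=2\log\frac{2\pi^2t^2}{3\delta}+4d\log\Big(dtbr\sqrt{\log(4da/\delta)}\Big).\tag{1}$$

Their Theorem 4.1 requires Assumption 2.1, $K(x,x)>0$, and the *ratio condition* $(\sigma_t^{\mathrm{ML,all}})^2\le R\,S_{t,22}$ for all $x$ and $t\le T$, where $R\in(0,1]$. It asserts that with probability at least $1-\delta$,

$$R_T\le\sqrt{C_1\beta_TT\,[1-(1-R)\rho^2]\,\gamma_T}+\frac{\pi^2}{6},\qquad C_1=\frac{8}{\log\big(1+s^2/(\eta^2+\rho^2\eta_{\mathrm{ML}}^2)\big)}.\tag{2}$$

Their Lemmas B.1 and B.2 treat the nominal online posterior as the true conditional law given the online data. That step is invalid when the locations depend on offline data.

## 3. The Hard Instance

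**Arm Design.** For $i\ge1$ set

$$\kappa_i=\tfrac12\,i^{-1/10},\qquad w_i=\tfrac14\,i^{-2/3},\qquad w_0^2=1-\sum_{i\ge1}w_i^2\ge\tfrac34 .$$

A *block* is built from independent vectors $\theta_i=(f_i,g_i)\sim\mathcal N(0,B)$, $i\ge0$. For each $i\ge1$ it has a *decoy* arm, where $(f,g)$ equals $\kappa_i\theta_i$. It also has one *target* arm $\star$, where $(f,g)$ equals

$$\theta_\star=(f_\star,g_\star)=w_0\theta_0-\sum_{i\ge1}w_i\theta_i .$$

The instance consists of $k$ independent blocks and $k$ further independent *safe* arms with law $\mathcal N(0,0.64B)$. For large $k$, the best arm is very likely a target.

**Embedding.** Assign disjoint dyadic cubes in $[0,1]^{11}$ to the arms, with side of order $i^{-2/21}$ for decoy $i$. This is possible because $\sum_i i^{-22/21}<\infty$. Inside each cube, let $(f,g)$ be the arm's value times a rescaled smooth bump that takes values in $[0,1]$ and equals 1 only at the center. Let $(f,g)=0$ elsewhere.

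This defines a kernel with $K(x,x)\le1$. The gradient on the cube of decoy $i$ is $O(i^{-1/210}|\theta_i|)$. Hence the paths are $C^1$, and Fernique's theorem gives Assumption 2.1.

**Mechanism.** The following sketch is made precise in Appendix B. With $\lambda=s\sqrt{\beta_t}$, the algorithm explores about $\lambda^{10}$ decoys per block and slightly favors those with high predictions. This biases each online estimate of $\theta_i$ by about $1/\lambda$. The weights $w_i$ are square summable, so random errors stay small while the biases add up to about $\lambda^{7/3}$. The total exceeds the target's exploration bonus and keeps its index below that of a safe arm.

## 4. Theoretical Results

Our main result shows that additional exploration does not rescue the algorithm.

**Theorem 4.1 (Linear Regret).** *Fix $\alpha\in(0,1)$. For a suitable $k=k(\alpha)$, the kernel of Section 3 has the following properties whenever $0<|\rho|<1$ and $\eta,\eta_{\mathrm{ML}}>0$.*

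*(i) There are constants $\beta_0,C$, depending only on $\alpha,\rho,\eta,\eta_{\mathrm{ML}}$, such that the following holds. For every $T$, every deterministic schedule $\beta_0\le\beta_1\le\dots\le\beta_T$, and every offline design with $\sup_x\sigma^{\mathrm{off}}(x)\le\beta_T^{-2}$, PA-GP-UCB satisfies*

$$\mathbb P\Big(R_T\ge T-C\min\{\beta_T^{7/6},\sqrt T\}\Big)\ge1-\alpha .$$

*(ii) With probability at least $1-\delta$, Vanilla GP-UCB with schedule (1) has $R_T=O(\log^7T)$. The implied constant depends on the sample path.*

This kernel has zero variance at some points, which Chen and Tong exclude. The next result lets the kernel depend on $T$ and meets all of their hypotheses.

**Theorem 4.2 (Failure of the Stated Bound).** *Fix $0<|\rho|<1$, $\eta,\eta_{\mathrm{ML}}>0$ and $\alpha,\delta\in(0,1)$. For every large $T$ there is a $C^\infty$ kernel on $[0,1]$ with $0<K(x,x)\le1$, satisfying Assumption 2.1, for which the right side of (2) is $O(\sqrt T\log^4T)$. For every $(\varepsilon,N)$-grid with $\varepsilon\le T^{-1/3}$ and $N\ge\sqrt T$, PA-GP-UCB satisfies*

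$$\mathbb P\big(R_T\ge T-O(\log^{7/6}T)\big)\ge1-\alpha$$

*under schedule (1), or any fixed multiple of it. For every $R\in(0,1]$, the ratio condition holds once $\varepsilon$ is small enough and $N$ is large enough.*

The theorem covers the grids that Chen and Tong prescribe, which have $\varepsilon=\tilde O(T^{-1/2})$ and $N=\Omega(T)$. Vanilla GP-UCB has regret $O(\sqrt T\log^4T)$ on these kernels with probability $1-\delta$. Their Corollary 4.2, which says that PA-GP-UCB is strictly better, therefore also fails.

To describe what survives, let $K_{\mathrm{off}}$ be the offline Gram matrix. The information in the offline data is $I^{\mathrm{off}}=\frac12\log\det(I+\eta_{\mathrm{ML}}^{-2}K_{\mathrm{off}})$.

**Theorem 4.3 (Repairs).** *Let Assumption 2.1 hold and let $\beta_t$ be as in (1).*

*(a) Run UCB with the posterior of $f$ given all offline and online data. If $\sup_x\sigma^{\mathrm{off}}(x)^2\le R$, then (2) holds with probability at least $1-\delta$.*

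*(b) Let $\eta_{\mathrm{ML}}>0$ and run PA-GP-UCB with $\tilde\beta_t=4\beta_t+8I^{\mathrm{off}}+6$. Under the ratio condition, (2) holds with $\tilde\beta_T$ in place of $\beta_T$, with probability at least $1-\delta$.*

*(c) If $\rho\,\eta_{\mathrm{ML}}=0$, then PA-GP-UCB is the algorithm in (a), and the stated guarantee is true.*

By Theorem 4.2 and part (c), the stated guarantee holds for all kernels if and only if $\rho\,\eta_{\mathrm{ML}}=0$. The condition in (a) does not involve $T$, which answers the question about offline budgets for the repaired algorithm.

Part (b) shows that a constant multiple of (1) suffices when $I^{\mathrm{off}}=O(\log T)$. Grids of polynomial size in Theorem 4.2 have $I^{\mathrm{off}}=O(\log^7T)$. Thus the amount of offline information that such schedules tolerate lies between these two powers of $\log T$.

*Proof.* The three theorems are proved in Appendices B, C and D. ∎

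## 5. Conclusions

A pointwise control variate can turn polylogarithmic regret into linear regret under a correct prior. Conditioning on all the data that influenced the queries removes the problem.

Our kernels are nonstationary and our constants are very large, so these results do not conflict with the experiments of Chen and Tong. We do not know whether (2) holds for squared exponential or Matérn kernels. The exact threshold for $I^{\mathrm{off}}$ is also open.

## Impact Statement

This is theoretical work. It identifies a way in which prediction-guided experiments can discard good candidates, and it gives methods that avoid this failure.

## A. Related Work

The closest construction is that of Hamidi and Bayati (2020), from whom we take the idea of adding many small biases and placing a good arm in the opposite direction. They show that linear Thompson sampling with a wrong prior or noise law has linear regret up to a horizon exponential in the dimension. Inflating its variance restores sublinear regret. In Theorem 4.1 the model is correct, and one kernel works for all horizons and all amounts of inflation.

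Lattimore (2023) and Hu and Simchi-Levi (2026) prove lower bounds on frequentist confidence widths under suitably constructed adaptive designs. Our design is the one that the algorithm itself generates. Wang and Zhang (2023) and Xu (2026) show that large exploration schedules make GP-UCB suboptimal in the frequentist setting. Huang et al. (2026) study control variates in a different GP bandit model, where the observation noises are correlated.

Bias from informative sampling locations is known in geostatistics as preferential sampling (Diggle et al., 2010). Paying for such bias with information, as in Theorem 4.3(b), follows Dwork et al. (2015) and Russo and Zou (2016). Theorem 4.3(a) is a short adaptation of Srinivas et al. (2010), and Theorem 4.1(ii) uses the counting argument of Cai et al. (2021).

## B. Proof of Theorem 4.1

Replacing $g$ by $-g$ leaves the index unchanged, so assume $\rho>0$. Constants $C$ and the rates in $O(\cdot)$ and $o(\cdot)$ depend only on $\alpha,\rho,\eta,\eta_{\mathrm{ML}}$, unless stated otherwise.

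### B.1. Decomposing the Index

Let $\mu_t^\circ=\hat f_t+c_t(g-\hat g_t)$ and $\varphi_t^\circ=\mu_t^\circ+\sqrt{\beta_t}\,\sigma_t^\circ$. Then $\mathcal N(\mu_t^\circ(x),\sigma_t^\circ(x)^2)$ is the nominal law of $f(x)$ given the online data and the single value $g(x)$. We may condition on these in any order.

**Lemma B.1 (Removing the offline error).** *For every online design, $0\le c_t\le\rho$. Consequently,*

$$|\varphi_t-\varphi_t^\circ|\le|\mu_t^{\mathrm{ML,all}}-g|+\sqrt{\beta_t}\,\sigma^{\mathrm{off}} .$$

*Proof.* Let $D=\mathrm{diag}(\eta^2,\eta_{\mathrm{ML}}^2)$. Choose a matrix $E$ with $B=EE^\top$ and $D=E\,\mathrm{diag}(d_1,d_2)E^\top$, where $d_1\le d_2$. The coordinates of $E^{-1}(f,g)$ are independent GPs with kernel $K$, observed with independent noises of variances $d_1,d_2$. Hence $S_t=E\,\mathrm{diag}(v_1,v_2)E^\top$, where $v_j$ is the scalar posterior variance at noise variance $d_j$.

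A posterior variance is the least mean squared error of a linear predictor. It is therefore nondecreasing in the noise variance, and its ratio to the noise variance is nonincreasing. This gives $v_1\le v_2\le v_1d_2/d_1$. Thus $S_t$ is a nonnegative combination of $B$ and $D$, so $0\le c_t\le\rho$. The second claim follows from $\sigma_t^{\mathrm{ML,all}}\le\sigma^{\mathrm{off}}$. ∎

**One decoy.** After $n$ queries of decoy $i$, put

$$p=n\kappa_i^2/\eta^2,\qquad u=(1+s^2p)^{-1/2},\qquad \omega=\eta^2/\eta_{\mathrm{ML}}^2 .$$

Give each arm its own noise sequence. The two noise sums at decoy $i$, multiplied by $\kappa_i/\eta^2$ and $\kappa_i/\eta_{\mathrm{ML}}^2$, can be realized as $W_i(p)$ and $W_i'(\omega p)$ for independent standard Brownian motions. Regard $p$ as a function of $u\in(0,1]$ and define

$$\Sigma(u)=\big(B^{-1}+\mathrm{diag}(p,\omega p)\big)^{-1},\qquad \Xi_i(u)=\big(W_i(p),W_i'(\omega p)\big)^\top-B^{-1}\theta_i .$$

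Given this decoy's observations, the nominal law of $\theta_i$ has covariance $\Sigma(u)$ and mean

$$\hat\theta_i(u)=\theta_i+\Sigma(u)\Xi_i(u).$$

In particular, $\hat\theta_i(1)=0$. Matrix inversion gives

$$\Sigma_{22}=\frac{s^2u^2}{\omega(1-u^2)+u^2(1-\rho^2u^2)},\qquad \Sigma_{12}=\rho u^2\Sigma_{22},\qquad \Sigma_{11}=s^2u^2+\rho^2u^4\Sigma_{22}.$$

So $\Sigma$ is smooth on $[0,1]$ and $\|\Sigma(u)\|\le Cu^2$. Conditioning also on $g_i$ leaves $f_i$ with standard deviation $su$ and mean

$$\mu_i(u)=f_i+s^2u^2\,\Xi_{i,1}(u).$$

For fixed $u$ we have $\mathbb E[\Xi_if_i]=(-1,0)^\top$ and $\mathbb E[\Xi_i\Xi_i^\top]=\Sigma^{-1}$. Therefore

$$\mathbb E[\Xi_i(u)\mu_i(u)]=(0,-\rho u^2)^\top.\tag{3}$$

Next, $\rho\Sigma_{22}-\Sigma_{12}=u^2\chi(u)$, where

$$\chi(u)=\rho s^2\Big(\omega+u^2\,\frac{1-\rho^2u^2}{1-u^2}\Big)^{-1}.$$

The function $\chi$ is positive on $[0,1)$ and decreases smoothly to $\chi(1)=0$. Also $\Sigma_{22}$ increases with $u$. Hence

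$$\Sigma_{12}'-c\,\Sigma_{22}'\ge u^2|\chi'|-2u\chi\qquad\text{for all }c\le\rho.\tag{4}$$

Up to constant factors, $u^2W_i(p)$ and $u^2W_i'(\omega p)$ are Brownian bridges in the time variable $u^2$. Let $Z_i$ be $1+|\theta_i|$ plus the $\frac13$-Hölder seminorm of $u^2\Xi_i(u)$ on $[0,1]$. The $Z_i$ are i.i.d. and have Gaussian tails by Fernique's theorem. They satisfy

$$|\mu_i(u)|\le Z_i,\quad u^2|\Xi_i(u)|\le Z_i,\quad |\hat\theta_i(u)|\le CZ_i,\quad |\mu_i(u)-\mu_i(u')|\le Z_i|u-u'|^{1/3},\tag{5}$$

with $\mu_i(0)=f_i$. The same definitions apply to a safe arm, with $0.8$ in place of $\kappa_i$.

**One block.** Let $u_{i,t}$ be the value of $u$ for decoy $i$ at the start of round $t$. Put $\lambda_t=s\sqrt{\beta_t}$, and let $\Gamma_t=\sum_jw_jZ_j$, summed over the block's previously queried decoys.

**Lemma B.2 (Indices in a block).** *Suppose that $w_iZ_i\le C$ for all $i$, and that the target's sample means are bounded by $C$. Then*

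$$\varphi_t^\circ(i)=\kappa_i\Big[\mu_i(u_{i,t})+O\big(w_i(1+\Gamma_t)\big)+\lambda_tu_{i,t}\big(1-O(w_i^2)\big)\Big],\tag{6}$$

*where the factor $1-O(w_i^2)$ is at most 1. If the target has been queried $n\ge1$ times, with ground-truth sample mean $\bar y$, then*

$$\varphi_t^\circ(\star)\le\pi_n(cg_\star-L_t)+(1-\pi_n)\bar y+\eta\sqrt{\beta_t/n}\tag{7}$$

*for some $c\in[0,\rho]$ and $v\in[\frac34s^2,s^2]$, where*

$$L_t=(1,-c)\sum_{i\ge1}w_i\hat\theta_i(u_{i,t}),\qquad \pi_n=\frac{\eta^2}{\eta^2+nv}.$$

*Proof.* For (6), condition first on $g_i$ and the decoy observations. If the target has been queried, condition next on its two-dimensional sample mean. That vector has conditional covariance at least $w_0^2B$, and it differs from its conditional mean by $O(1+\Gamma_t)$. Its conditional covariance with $f_i$ is $(-w_is^2u_{i,t}^2,0)$. The Gaussian update gives (6).

For (7), condition first on $g_\star$ and the decoy observations. The mean of $f_\star$ becomes $cg_\star-L_t$, with $c\in[0,\rho]$ by Lemma B.1. Its variance $v$ is at most $\mathrm{Var}(f_\star\mid g_\star)=s^2$. It is at least $w_0^2s^2$, because $f_0-\rho g_0$ is independent of the conditioning variables and of the rest of $f_\star$. Given $g_\star$, the prediction observations at the target are uninformative. Updating on its $n$ ground-truth observations gives (7). ∎

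### B.2. A High-Probability Event

Put $z=\sqrt{2\log k}$ and $V=0.75z$. Let $\mathcal H$ be the class of $\frac{3}{2V}$-Lipschitz functions $h:\mathbb R\to\mathbb R$ with $h(0)=0$. Define

$$G_i^h(u)=\Sigma'(u)\,\Xi_i(u)\;u\,h\big(\mu_i(u)/u\big).$$

**Lemma B.3 (Uniform averaging).** *Fix $\nu\in(0,\frac12)$ and write $\bar u_i=(i/m)^{1/10}$. Almost surely, as $m\to\infty$ and uniformly in $h\in\mathcal H$,*

$$m^{-1/3}\sum_{i:\ \nu\le\bar u_i\le1-\nu}i^{-2/3}G_i^h(\bar u_i)\ \longrightarrow\ 10\int_\nu^{1-\nu}u^{7/3}\,\mathbb E\,G_1^h(u)\,du .$$

*Proof.* For fixed $h$, the $G_i^h$ are i.i.d. continuous functions on $[\nu,1-\nu]$, bounded by $C_\nu Z_i^2$. Cut this interval into short pieces. On each piece, apply the strong law to the value at one endpoint and to the oscillation. The mean oscillation vanishes with the mesh, by dominated convergence. Substituting $i=mu^{10}$ gives the integral.

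The class $\mathcal H$ is totally bounded in the norm $\sup_y|h(y)|/(1+y^2)$, and $G_i^h$ is $C_\nu Z_i^3$-Lipschitz in $h$ for that norm. Passing to finite nets gives uniformity. ∎

**Lemma B.4 (Good event).** *For a suitable $k=k(\alpha)$, the following hold in all blocks with probability at least $1-\alpha$.*

1. *The largest target value of $f$ lies in $[0.95z,1.05z]$. Some safe arm has value at least $0.76z$. Every non-target arm has value at most $0.84z$, and $z\ge10$.*
2. *For all $i$ and $j$, we have $Z_i\le C\sqrt{\log2i}$, $\sum_{i\le j}Z_i^2\le Cj$ and $|\sum_{i\le j}w_i\theta_i|\le C$. The vector $\theta_\star$, all its sample means, and the variables $Z$ of the safe arms are bounded by $C$.*
3. *The strong laws for $Z_i^2$ and for the target's observations hold at deterministic rates. So does Lemma B.3 for each $\nu\in\{\frac13,\frac14,\dots\}$.*
4. *For all $j,n,t$, let $p_i$ correspond to the number of queries of decoy $i$ before round $t$, capped at $n$. Then $|\sum_{i\le j}w_i(W_i(p_i),W_i'(\omega p_i))|\le C\sqrt{n\log(2jn)}$.*
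5. *At every arm and for all $t\le T$, both $|\mu_t^{\mathrm{ML,all}}-g|$ and $|\varphi_t-\varphi_t^\circ|$ are at most $C/\beta_T$.*

*Proof.* The maximum of $k$ independent standard normals, divided by $z$, tends to 1 in probability. The probability that some decoy exceeds $0.84z$ is at most $k\sum_ik^{-2i^{1/5}}$, which tends to 0. So we can fix $k=k(\alpha)$ such that item 1 fails with probability at most $\alpha/2$. We show that the other failure probabilities can be made arbitrarily small.

The bounds in item 2 hold almost surely with a finite random constant. Item 3 follows from Egorov's theorem. Neither item involves the algorithm.

For item 4, use the filtration that reveals all arm values and offline data at time zero. Each coordinate of the sum is then a martingale in $t$, with conditionally Gaussian increments and total conditional variance at most $Cn$. Its absolute value ever exceeds $y$ with probability at most $2e^{-y^2/(2Cn)}$. Take a union bound over $j$ and $n$.

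For item 5, let $X$ be the supremum of $|g-\mu^{\mathrm{off}}|$ over the arms. The error at decoy $i$ is Gaussian with standard deviation at most $\min(\beta_T^{-2},\kappa_i)\le\sqrt{\kappa_i}/\beta_T$. Since $\sum_i\kappa_i^{20}<\infty$, summing 40th moments gives $\mathbb EX\le C/\beta_T$.

The queries are determined by the complete data $\mathcal F_{t-1}$, so $\mu_t^{\mathrm{ML,all}}$ is a true conditional expectation. Hence $|\mu_t^{\mathrm{ML,all}}-g|\le X+\mathbb E[X\mid\mathcal F_{t-1}]$. Markov's inequality, Doob's inequality and Lemma B.1 finish the proof. ∎

We work on this event from now on and take $\beta_0$ large. Let $\ell_t=\max_x\varphi_t(x)$. At a safe arm, (5) gives

$$\mu(u)+\lambda_tu\ \ge\ \mu(0)-Zu^{1/3}+\lambda_tu\ \ge\ \mu(0)-Z^{3/2}\lambda_t^{-1/2}.$$

Inside each cube, the index is the bump times the index at the center. By induction on $t$, only centers are queried, and

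$$\ell_t\ge V\qquad\text{for all }t\le T.\tag{8}$$

### B.3. Locating the Decoy Queries

Fix a block and a round $\tau\le T$. Put

$$\lambda=\lambda_\tau,\qquad \zeta=\min_{t\le\tau}\frac{\ell_t}{\lambda_t},\qquad q=\frac{V}{\zeta\lambda}.$$

By (8) and the monotonicity of the schedule,

$$0<q\le1,\qquad \ell_\tau\ge V/q,\qquad 1/\beta_T\le C\zeta^2.\tag{9}$$

**Lemma B.5 (Unqueried decoys).** *There is a constant $M_0$ such that no decoy with $i>M=\max(M_0,\zeta^{-10})$ is queried up to round $\tau$. In particular, $\Gamma_\tau\le CM^{1/3}$.*

*Proof.* Item 2 and summation by parts give $\sum_{j\le M}w_jZ_j\le CM^{1/3}$. Suppose the first query of a decoy $i>M$ occurs in round $t\le\tau$. Then $\kappa_i\lambda_t\le\zeta\lambda_t/2\le\ell_t/2$. By (6) and item 5,

$$\ell_t=\varphi_t(i)\le\ell_t/2+C\kappa_i\big(\sqrt{\log2i}+i^{-2/3}M^{1/3}\big)+C/\beta_T .$$

For large $M_0$ and $\beta_0$, this contradicts (8). ∎

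Now let $\zeta$ be small. Call decoy $i$ *active* if $\zeta^{-6}<i\le\zeta^{-10}$. Put

$$m=(2\zeta)^{-10},\qquad \bar u_i=\zeta/\kappa_i=(i/m)^{1/10},\qquad \tilde u_i=\min(\bar u_i,1),\qquad u_i=u_{i,\tau}.$$

An active decoy has $\zeta/2\le\kappa_i\le\zeta^{3/5}$, $w_i\le\zeta^4$ and $Z_i\le C\sqrt{\log(1/\zeta)}$. By (6), (9) and Lemma B.5, for every $t\le\tau$,

$$\varphi_t(i)=\kappa_i\Big[\mu_i(u_{i,t})+O(\zeta^{2/3})+\lambda_t\big(u_{i,t}+O(\zeta^8)\big)\Big].\tag{10}$$

**Lemma B.6 (Allocation).** *There is $h\in\mathcal H$, with slopes in $[\frac qV,\frac{3}{2V}]$, such that every active decoy satisfies the following.*

*(a) $|u_i-\tilde u_i|\le C\zeta Z_i$. If $\bar u_i>1+C\zeta Z_i$, then $u_i=1$.*

*(b) If $\bar u_i<1-C\zeta Z_i$, then $u_i=\bar u_i-\zeta\,\bar u_i\,h\big(\mu_i(\bar u_i)/\bar u_i\big)+O(\zeta^{5/4})$.*

*Proof.* Define

$$\Phi(y)=\min\Big\{\frac{\ell_t-y}{\lambda_t}:\ t\le\tau,\ \frac1{\lambda_t}\le\frac{3\zeta}{2V}\Big\}.$$

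A round attaining $\zeta$ has $1/\lambda_t\le\zeta/V$, so $\Phi(0)=\zeta$. For $|y|\le V/5$, that round contributes at most $6\zeta/5$, while each excluded round would contribute more than $6\zeta/5$. For such $y$, therefore, $\Phi(y)$ is the minimum over all $t\le\tau$.

Set $h(y)=(\zeta-\Phi(\zeta y))/\zeta^2$. Its slopes have the form $1/(\zeta\lambda_t)$ and lie in the required interval. Put

$$y_i=\mu_i(\tilde u_i),\qquad U_i=\frac{\Phi(\kappa_iy_i)}{\kappa_i}=\bar u_i-\zeta\bar u_ih(y_i/\bar u_i).$$

Then $|U_i-\bar u_i|\le C\zeta Z_i$.

For an upper bound, let $t$ attain $\Phi(\kappa_iy_i)$. From $\varphi_t(i)\le\ell_t$ and (10),

$$u_i\le u_{i,t}\le U_i+C\zeta\big(|\mu_i(u_{i,t})-y_i|+\zeta^{2/3}\big).\tag{11}$$

In particular, $\kappa_iu_i\le C\zeta$.

For a lower bound, suppose $u_i<1$ and let $t'$ be the decoy's last query before $\tau$. Then $\varphi_{t'}(i)=\ell_{t'}$. The number $\kappa_i(\mu_i(u_{i,t'})+O(\zeta^{2/3}))$ has absolute value at most $V/5$. Using (10) and the fact that $\Phi$ is $C\zeta$-Lipschitz, we get

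$$u_{i,t'}\ge U_i-C\zeta\big(|\mu_i(u_{i,t'})-y_i|+\zeta^{2/3}\big).\tag{12}$$

One query raises $u^{-2}$ by $s^2\kappa_i^2/\eta^2$. Hence

$$0\le u_{i,t'}-u_i\le(\kappa_iu_i)^2/\eta^2\le C\zeta^2.\tag{13}$$

Inserting $|\mu_i|\le Z_i$ in (11)–(13) proves (a). It also places $u_{i,t}$ and $u_{i,t'}$ within $C\zeta Z_i$ of $\tilde u_i$. In case (b) the decoy has been queried, so both bounds apply. The Hölder estimate in (5) then reduces their errors to $C(\zeta Z_i)^{4/3}+C\zeta^{5/3}=O(\zeta^{5/4})$. ∎

### B.4. Bounding the Selection Bias

**Lemma B.7 (Selection bias).** *Let $F(q)=q^{7/3}(2q-1)$. There is a constant $J>0$ such that, uniformly in $c\in[0,\rho]$,*

$$L_\tau\ge J\lambda^{7/3}\big(F(q)-o(1)\big)\qquad\text{as }\lambda\to\infty .$$

*Proof.* We first let $\zeta\to0$. Decoys with $i>\zeta^{-10}$ contribute zero by Lemma B.5. Those with $i\le\zeta^{-6}$ contribute $O(\zeta^{-2})$, by (5) and item 2. For an active decoy, write

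$$\hat\theta_i(u_i)=\big[\theta_i+\Sigma(\tilde u_i)\Xi_i(u_i)\big]+\big[\Sigma(u_i)-\Sigma(\tilde u_i)\big]\Xi_i(u_i).\tag{14}$$

*First term.* Since $\tilde u_i\ge\zeta^{2/5}$, Lemma B.6(a) gives $u_i\ge\tilde u_i/2$. Thus $\kappa_iu_i\ge\zeta/4$, and each active decoy has been queried at most $C\zeta^{-2}$ times. By items 2 and 4, sums of $w_i\theta_i$ and of $w_i\Xi_i(u_i)$ over intervals of active indices are $O(\zeta^{-1}\log(1/\zeta))$.

The sequence $\Sigma(\tilde u_i)$ has bounded variation because $\tilde u_i$ is monotone. Summation by parts shows that the first term of (14) contributes $O(\zeta^{-1}\log(1/\zeta))$.

*Second term, near the edges.* Fix $\nu$ as in item 3. The second term has norm at most $C\zeta Z_i^2\tilde u_i^{-2}$. For small $\zeta$, it vanishes when $\bar u_i>1+\nu$. The indices with $\bar u_i<\nu$ contribute at most

$$C\zeta m^{1/5}\sum_{i\le\nu^{10}m}i^{-13/15}Z_i^2\le C\nu^{4/3}\zeta m^{1/3}.$$

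Those with $|\bar u_i-1|\le\nu$ contribute at most $(C\nu+o(1))\zeta m^{1/3}$, by the strong law for $Z_i^2$.

*Second term, in the bulk.* For $\bar u_i\in[\nu,1-\nu]$, apply Lemma B.6(b), Taylor's theorem and the Hölder continuity of $\Xi_i$. The second term equals $-\zeta G_i^h(\bar u_i)+o(\zeta)$, uniformly in $i$. Gaussian integration by parts and (3) give

$$-(1,-c)\,\mathbb E\,G_1^h(u)=\rho u^2(\Sigma_{12}'-c\Sigma_{22}')H(u),\qquad H(u)=\mathbb E\,h'\big(\mu_1(u)/u\big)\in\Big[\frac qV,\frac3{2V}\Big].$$

Here $h$ is held fixed in the expectations. Lemma B.3 applies to our data-dependent $h$ because it is uniform over $\mathcal H$.

We have $\zeta m^{1/3}=2^{-10/3}\zeta^{-7/3}$. Letting $\zeta\to0$ and then $\nu\to0$ yields

$$L_\tau=\tfrac52\,2^{-10/3}\rho\,\zeta^{-7/3}\Big(\int_0^1u^{13/3}(\Sigma_{12}'-c\Sigma_{22}')H\,du+o(1)\Big).$$

By (4) and $\chi(1)=0$, the integral is at least

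$$\frac qV\int_0^1u^{19/3}|\chi'|\,du-\frac3V\int_0^1u^{16/3}\chi\,du=\frac{19q/3-3}{V}\int_0^1u^{16/3}\chi\,du .$$

Since $19q/3-3\ge3(2q-1)$, there is a constant $J_0>0$ with

$$L_\tau\ge J_0\zeta^{-7/3}\big(2q-1-o(1)\big)\qquad\text{as }\zeta\to0 .$$

If $\zeta$ is instead bounded away from zero, both $L_\tau$ and $\zeta^{-7/3}$ are bounded, by Lemma B.5. Substituting $\zeta^{-1}=q\lambda/V\le\lambda/V$ proves the lemma in both cases, with $J=J_0V^{-7/3}$. ∎

### B.5. Proof of Theorem 4.1

**Part (i), first bound.** Let $A=\eta^2J/(9Vs^2)$. We claim that no target is queried in a round $t$ in which it already has $n\ge A\lambda_t^{7/3}$ queries.

Suppose $\tau$ is the first such round for some target. Its previous query obeyed the claim, so $A\lambda^{7/3}\le n<A\lambda^{7/3}+1$. As $\lambda\to\infty$, the bonus in (7) is $O(\lambda^{-1/6})$ and $\bar y=f_\star+o(1)$. Moreover,

$$\pi_nJ\lambda^{7/3}=PV+o(1),\qquad P=9s^2/v\in[9,12].$$

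Combining (7), (9), item 5 and Lemma B.7 gives

$$V/q\le\ell_\tau=\varphi_\tau(\star)\le f_\star-PV\,F(q)+o(1).\tag{15}$$

However, $1/q+PF(q)\ge3/2$ for all $q\in(0,1]$:

- If $q\le\frac12$, then $F(q)\ge-q^2(1-2q)\ge-\frac1{27}$, so the expression is at least $2-\frac{12}{27}$.
- If $\frac12\le q\le\frac23$, then $F(q)\ge0$ and $1/q\ge\frac32$.
- If $q\ge\frac23$, then $F(q)\ge\frac8{81}$, so the expression is at least $1+\frac89$.

Thus (15) forces $f_\star\ge1.5V-o(1)$. Item 1 gives $f_\star\le1.05z=1.4V$, a contradiction for large $\beta_0$. Each target is therefore queried at most $A\lambda_T^{7/3}+1\le C\beta_T^{7/6}$ times.

**Part (i), second bound.** Suppose a target is queried in round $\tau\le T$ after $n\ge\sqrt T$ earlier queries. The claim just proved gives $\lambda\ge T^{3/14}/C$. At most $T$ decoys have been queried and $w_jZ_j\le Cj^{-3/5}$, so $\Gamma_\tau+|L_\tau|\le CT^{2/5}$. By (7), the target's index is at most $C+C\lambda T^{-1/4}$.

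Some decoy with $T\le i\le2T$ is unqueried. By (6), its index is at least $\lambda T^{-1/10}/C-C$. This exceeds the target's index for large $T$, a contradiction. So each target is queried at most $C\sqrt T$ times, for every $T$.

By item 1, each query of a non-target arm has regret at least $0.11z\ge1$. There are $k$ targets, and (i) follows.

**Part (ii).** Split any $n$ query points into two sets. Points in the cubes of targets, safe arms and decoys with $i\le n^{5/6}$ have a Gram matrix of rank $O(n^{5/6})$. All other points have variance at most $n^{-1/6}$. Fischer's determinant inequality gives $\gamma_n=O(n^{5/6}\log n)$.

Almost surely the arm values are distinct, accumulate only at zero, and have a positive maximum. So the best arm leads by some $\Delta>0$. Let $\sigma_t$ be the standard deviation used by Vanilla GP-UCB. Lemmas 5.7 and 5.8 of Srinivas et al. (2010) give an event of probability at least $1-\delta$ on which, in every round, the maximal index is at least $\max f-t^{-2}$ and the regret is at most $2\sqrt{\beta_t}\,\sigma_t(x_t)+t^{-2}$.

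After finitely many rounds, only centers are queried, and every suboptimal query has $\sigma_t(x_t)^2\ge\Delta^2/(16\beta_T)$. Suppose there are $n$ such queries. Discarding the other observations only increases their variances, whose sum is then at most $C\gamma_n$ by Lemma 5.4 of that paper. Hence $n\Delta^2\le C\beta_T\gamma_n$, which gives $n=O(\log^7T)$. ∎

## C. Proof of Theorem 4.2

Take $k=k(\alpha/2)$. Keep all targets and safe arms, and the first $\lceil\log^6T\rceil$ decoys of each block, with their values unchanged. This leaves $Q=\Theta(\log^6T)$ arms.

Divide $[0,1]$ into $2Q-1$ equal intervals. On the $j$th odd interval, let $(f,g)$ be the value of arm $j$ times a smooth bump with range $[1/T,1]$. The bump equals $1/T$ near both ends and 1 only at the center. On each even interval, use $1/T$ times a smooth convex interpolation of the two neighboring arm values, constant near both ends.

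**Hypotheses.** The arm values of $f$ are linearly independent, so the kernel is smooth with $0<K(x,x)\le1$. The derivative of $f$ is at most $CQ$ times the largest absolute arm value. Assumption 2.1 therefore holds with $a=2Q$ and $b=CQ$. This gives $\beta_1\to\infty$ and $\beta_T=O(\log T)$ as $T\to\infty$.

The kernel has rank $Q$, so $\gamma_T=O(\log^7T)$ and the right side of (2) is $O(\sqrt T\log^4T)$. The rank bound also gives $I^{\mathrm{off}}=O(\log^7T)$ for grids of polynomial size. Averaging the observations at the nearest grid point shows that

$$\sigma^{\mathrm{off}}(x)^2\le CQ^2\varepsilon^2+\eta_{\mathrm{ML}}^2/N\le\beta_T^{-4}$$

for large $T$. For fixed $T$, the variance $S_{t,22}$ has a positive lower bound over all $x$, all $t\le T$ and all designs, because the noises and $\min_xK(x,x)$ are positive. The ratio condition thus holds for small $\varepsilon$ and large $N$.

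**Even intervals.** The online posterior mean minimizes a penalized least-squares criterion. Comparing it with the zero function bounds its squared RKHS norm by $C$ times the sum of all squared online observations. That sum is $O(T)$ with probability at least $1-\alpha/2$.

On even intervals $K(x,x)\le T^{-2}$, so $|\hat f_t|+|\hat g_t|=O(T^{-1/2})$ and $\sigma_t^{\mathrm{PA}}\le1/T$. On the event of Lemma B.4, linearity also gives $|\mu_t^{\mathrm{ML,all}}|\le C/T$ there. The index on these intervals is therefore below $V$. Hence (8) still holds, and only arm centers are queried.

**Regret.** The first bound in Section B.5 requires a decoy to be available only in (11). That inequality concerns indices $i\le\zeta^{-10}\le(\lambda_T/V)^{10}=O(\log^5T)$, all of which were kept. The argument applies unchanged and gives $R_T\ge T-C\beta_T^{7/6}$. The same reasoning covers any fixed multiple of (1). ∎

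## D. Proof of Theorem 4.3

Consider an algorithm that maximizes $\mu_t+\Delta_t$, where both functions are determined by past data. Suppose that

$$\mathbb P\big(|f(x)-\mu_t(x)|>\Delta_t(x)\big)\le e^{-\beta_t/2}\tag{16}$$

for every point $x$ determined by past data. This is the only property of the estimator used in Lemmas 5.5–5.8 of Srinivas et al. (2010). Under Assumption 2.1, those lemmas give

$$R_T\le2\sum_{t\le T}\Delta_t(x_t)+\pi^2/6\tag{17}$$

with probability at least $1-\delta$.

**(a)** The full posterior is the true conditional law, so (16) holds with $\Delta_t=\sqrt{\beta_t}\,\sigma_t$, where $\sigma_t$ is its standard deviation. Write $f=\rho g+s\xi$, with $\xi$ an independent copy of $g$. Then

$$\sigma_t^2\le\bar v:=s^2+\rho^2R=1-(1-R)\rho^2 .$$

Also, $\sigma_t$ is at most the nominal standard deviation $\tilde\sigma_t$ given only the ground-truth observations. Concavity of the logarithm and the chain rule for information gain give

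$$4\sum_t\sigma_t(x_t)^2\le\frac{4\bar v}{\log(1+\bar v/\eta^2)}\sum_t\log\Big(1+\frac{\tilde\sigma_t(x_t)^2}{\eta^2}\Big)\le\frac{8\bar v\,\gamma_T}{\log(1+\bar v/\eta^2)}\le C_1\bar v\,\gamma_T .$$

The last step uses $\bar v\ge s^2$. Apply Cauchy–Schwarz in (17).

**(b)** Let $\mathbb P_0$ be the law under which the offline data keep their marginal distribution but are independent of $(f,g)$. Under $\mathbb P_0$ they act only as external randomization. The nominal online posterior is then correct, and $f(x)-\mu_t^\circ(x)$ is $\mathcal N(0,\sigma_t^\circ(x)^2)$ given the past.

Let $r_j$ be the canonical correlations between the offline data and $g$. The bivariate normal density gives

$$\mathbb E_0\big[(d\mathbb P/d\mathbb P_0)^2\big]=\prod_j(1-r_j^2)^{-1}=e^{2I^{\mathrm{off}}}.$$

By Cauchy–Schwarz, $\mathbb P(\mathcal E)\le e^{I^{\mathrm{off}}}\mathbb P_0(\mathcal E)^{1/2}$ for every event $\mathcal E$. With $\beta'=\tilde\beta_t/2$, this yields

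$$\mathbb P\big(|f-\mu_t^\circ|(x)>\sqrt{\beta'}\,\sigma_t^\circ(x)\big)\le e^{I^{\mathrm{off}}-\beta'/4}\le\tfrac12e^{-\beta_t/2}.$$

Under $\mathbb P$, the event $|g-\mu_t^{\mathrm{ML,all}}|(x)>\sqrt{\beta'}\,\sigma_t^{\mathrm{ML,all}}(x)$ has probability at most $e^{-\beta'/2}\le\frac12e^{-\beta_t/2}$. Outside these two events,

$$|f-\mu_t^{\mathrm{PA}}|\le\sqrt{\beta'}\big(\sigma_t^\circ+|c_t|\sigma_t^{\mathrm{ML,all}}\big)\le\sqrt{\tilde\beta_t}\;\sigma_t^{\mathrm{PA}}$$

at $x$. This proves (16).

Chen and Tong (2026, Appendix B.4) show that the ratio condition implies

$$4\sum_t\sigma_t^{\mathrm{PA}}(x_t)^2\le C_1[1-(1-R)\rho^2]\gamma_T$$

for every sequence of points. This inequality concerns only nominal variances, so selection bias does not affect it. Combining it with (17) proves (b).

**(c)** If $\rho=0$, then $c_t=0$ and both algorithms ignore $g$. If $\eta_{\mathrm{ML}}=0$, the online data reveal $g(x_t)$ exactly and $s\xi(x_t)$ with independent noise. Both posteriors then keep $g$ and $\xi$ independent, so $c_t=\rho$ wherever $S_{t,22}>0$. Where $S_{t,22}=0$, the correction vanishes.

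It follows that $\mu_t^{\mathrm{PA}}$ and $\sigma_t^{\mathrm{PA}}$ are the full posterior mean and standard deviation. The ratio condition at $t=1$ gives $(\sigma^{\mathrm{off}})^2\le R$, so (a) applies. ∎
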